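# Almost-Sure Termination of Generative Datalog with Stable Negation

Claude

*Autonomous unpublished manuscript*

## Abstract

The semantics of generative Datalog with stable negation treats an infinite grounding as an error. Weak acyclicity rules out this error by forbidding recursion through sampled values. Criteria under which such recursion terminates with probability one have been left open. We give exact criteria for three classes of programs, using the simple grounder and any fixed finite set of discrete distributions.

The central class, that of *narrow* programs, contains all weakly acyclic, guarded, weakly frontier-guarded and piece-wise linear programs, with unrestricted negation. If the tails of the distributions decay at least like a power, every narrow program terminates almost surely on every database, and its grounding has expected polynomial size. We determine exactly which distributions make all narrow programs terminate. If every sample is indexed by all the variables of its rule head, narrow programs need no tail condition.

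For unrestricted programs we prove a dichotomy. Either all programs terminate almost surely, as happens for geometric and Poisson distributions with fixed parameters, or almost-sure termination is $\Pi^0_2$-hard even without negation.

## 1 Introduction

Whether a rule-based program that invents values ever stops is one of the oldest questions about the chase. For existential rules the question is undecidable [9], and even rules with a single body atom can produce infinite results.

Generative Datalog, introduced by Bárány et al. [3], invents values by sampling them from discrete distributions. Alviano, Lanzinger, Morak and Pieris [1] added stable negation to it. In their semantics a *grounder* turns the random choices into a ground program. If that program is finite, its stable models are the result. If it is infinite, its probability goes to an *error event*. The semantics is therefore informative only to the extent that the error event is unlikely, and different grounders may disagree when it is not.

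To our knowledge, the only general termination criterion for the language is weak acyclicity [3]. Grohe et al. [10] point out that termination with probability one would often suffice, and they leave open the search for criteria that go beyond weak acyclicity and take the probabilities into account. The following variant of the network example of [1] shows that such criteria must depend on both the rules and the distributions.

**Example 1.1 (Mutating Malware).** Malware comes in strains numbered $1,2,\dots$. A strain that reaches an unpatched router mutates into a strain drawn from a distribution $\mu$. Each router may or may not be patched.

$$
\begin{aligned}
\mathrm{Seed}(x,s)&\to \mathrm{Hosts}(x,s)\\
\mathrm{Hosts}(x,s),\ \mathrm{Link}(x,y),\ \neg\mathrm{Patched}(y)&\to \mathrm{Hosts}(y,\mu[s,y])\\
\mathrm{Router}(y),\ \neg\mathrm{Exposed}(y)&\to \mathrm{Patched}(y)\\
\mathrm{Router}(y),\ \neg\mathrm{Patched}(y)&\to \mathrm{Exposed}(y).
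\end{aligned}
$$

Here $\mu[s,y]$ denotes one independent sample for each pair $(s,y)$. Let $\mu(i)\propto i^{-3/2}$. Infinite outcomes exist whenever the malware can reach a cycle. We will see that they have probability zero, and that the expected size of the grounding is polynomial in the size of the database.

Now let two strains on the same router recombine:

$$\mathrm{Hosts}(x,s),\ \mathrm{Hosts}(x,t)\to \mathrm{Hosts}(x,\mu[x,s,t]).$$

The error event can then have probability arbitrarily close to one. If $\mu$ is replaced by a geometric distribution, the probability is zero again. ∎

**Our Contributions.** For a finite set of distributions, let $T(m)$ be the least size of a set that has probability at least $1-1/m$ under each of them. Put $g(m)=m^2T(m)$, and let $g^j$ be the $j$-fold iterate of $g$. We prove the following classification for programs that sample only from this set, evaluated with the simple grounder of [1].

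| Class of programs | All of them terminate almost surely on all databases if and only if |
|---|---|
| narrow, with full signatures | (no condition) |
| narrow | for each $j$, $\ g^j(m)\le 2^m$ for infinitely many $m$ |
| arbitrary | $\liminf_{m}\ \log T(m)/\log m=0$ |

In Section 3 we define narrow programs and establish the first two rows. The main result is Theorem 3.4. When $T$ is polynomially bounded, as it is for every power law, it also gives a stretched-exponential tail bound on the size of the grounding.

In Section 4 we establish the third row and show that almost-sure termination is $\Pi^0_2$-hard whenever its condition fails. We prove this in a more general form that allows sampled values to serve as parameters.

In Section 5 we return to stable negation. Under almost-sure termination no grounder improves on the simple one, and a polynomial bound on the expected size permits approximate inference by sampling.

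Related work and all proofs are in the appendix.

## 2 Preliminaries

We fix a countable set $\mathbf C\supseteq\mathbb N$ of constants and a finite set $\Delta$ of parameterized discrete distributions over $\mathbf C$. Logarithms are to base 2.

**Programs.** A *$\Delta$-term* has the form $\delta\langle\bar p\rangle[\bar q]$. Here $\delta\in\Delta$, and the *parameters* $\bar p$ and the *signature* $\bar q$ are tuples of constants and variables. A *rule* has a body of positive and negated atoms, and a head atom whose arguments may be $\Delta$-terms. Each variable of a rule occurs in a positive body atom.

A *program* $\Pi$ is a finite set of rules. It is *positive* if it has no negation, and *linear* if every rule has at most one positive body atom. A *database* $D$ is a finite set of facts over the extensional predicates, which are those occurring in no head. We write $\mathrm{dom}(\Pi,D)$ for the set of constants in $\Pi$ and $D$.

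**Worlds.** A *law* is an expression $\mu=\delta\langle\bar p\rangle$ with constant parameters. We use the same symbol for the distribution it denotes. A *call* is a variable-free $\Delta$-term $\mu[\bar q]$. Its *arguments* are the constants in its parameters and signature, and it is a call *on* $B$ if all its arguments lie in $B$.

A *world* $\omega$ assigns a constant to every call. Under the measure $\Pr$, the calls are independent and each is distributed according to its law.

Let $M_\omega$ be the least set of facts that contains $D$ and is closed under the rules of $\Pi$, where negative literals are ignored and calls are evaluated by $\omega$. A call is *active* if it occurs in the head of a rule instance whose positive body lies in $M_\omega$. Let $V_\omega$ consist of $\mathrm{dom}(\Pi,D)$ and the constants of $M_\omega$.

**Grounders and Outcomes.** We summarize [1, Section 3]. Rules are translated into ordinary rules using auxiliary atoms. The body derives $\mathrm{Active}(c)$ for each call $c$ of the head. The body together with atoms $\mathrm{Result}(c,o)$ derives the head with $o$ in place of $c$. A *choice* $\Sigma$ is a partial map from calls to constants, identified with the rules $\mathrm{Active}(c)\to\mathrm{Result}(c,\Sigma(c))$.

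A *grounder* $G$ maps choices monotonically to sets of ground instances of the translated rules and the facts of $D$. A choice $\Sigma$ is *terminal* if it is defined on every $c$ such that $\mathrm{Active}(c)$ is a head in $G(\Sigma)$. For terminal $\Sigma$, and every world $\omega$ extending it, $\Sigma\cup G(\Sigma)$ is required to have the same stable models as the entire translated program together with $D$ and $\omega$.

The *outcomes* are the programs $\Sigma\cup G(\Sigma)$ where $\Sigma$ is a minimal terminal choice whose values have positive probability. The probability of a finite outcome is the product of the probabilities of these values. The remaining mass is the probability of the *error event*. The *simple grounder* repeatedly adds every rule instance whose positive body atoms are heads already produced.

**Lemma 2.1.** *The minimal terminal choices of the simple grounder are the restrictions of worlds to their active calls. Its error event has probability $\Pr(V_\omega\text{ is infinite})$. The number $N_\omega$ of rules in the ground program determined by $\omega$ is bounded by a polynomial in $|V_\omega|$ that depends only on $\Pi$.*

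We say that $\Pi$ *terminates almost surely* on $D$ if this error event has probability zero. The diverging programs in our theorems are positive. For such programs an infinite $V_\omega$ means an infinite stable model, so no other grounder avoids the error.

**Spread.** Let $\Theta$ be a non-empty set of laws. We say that $\Pi$ *draws from* $\Theta$ on $D$ if, almost surely, every active call has its law in $\Theta$. A finite such $\Theta$ exists whenever each parameter is a constant or a variable occurring in a positive extensional body atom. This places no restriction on signatures.

For integers $m\ge2$, the *spread* of $\Theta$ is

$$T(m)=\min\{|B| : B\subseteq\mathbf C \text{ and } \mu(B)\ge 1-1/m\text{ for all }\mu\in\Theta\},$$

and we let $g(m)=m^2\,T(m)$. The function $T$ is non-decreasing, and it is finite when $\Theta$ is finite.

A finite set of geometric and Poisson laws has $T(m)=O(\log m)$. If the laws are integer-valued and all satisfy $\mathbb E|X|^\gamma\le\kappa$ for some $\gamma>0$, then Markov's inequality gives $T(m)\le 2(\kappa m)^{1/\gamma}+1$. This covers every Zipf law, including those with infinite mean.

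## 3 Narrow Programs

A *projection* $R[I]$ consists of a predicate $R$ and a non-empty set $I$ of its positions. For an atom $R(\bar t)$, we write $\bar t_I$ for the terms at those positions. Informally, a program is narrow if each derived value can be traced back through projections with at most one recursive dependency per step.

**Definition 3.1 (Narrow Program).** A program is *narrow* if there are a set $\mathcal P$ of projections, containing every singleton $R[\{i\}]$, and a *rank* function $\ell:\mathcal P\to\mathbb N$ with the following property. For every rule with head $R(\bar t)$ and every $R[I]\in\mathcal P$, there are $n\ge0$ positive body atoms $P_i(\bar u_i)$, not necessarily distinct, and projections $P_i[J_i]\in\mathcal P$ such that:

1. every variable of $\bar t_I$, including those inside $\Delta$-terms, occurs in some $(\bar u_i)_{J_i}$;
2. $\ell(P_i[J_i])\le\ell(R[I])$ for every $i$, with equality for at most one $i$. ∎

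Narrowness can be decided by a finite search. It does not constrain negative literals, or body atoms that serve only as conditions. We compare it with three familiar notions.

- Draw an edge from each positive body position of a variable to each head position whose term mentions that variable. The edge is *special* if the term is a $\Delta$-term. The program is *weakly acyclic* if no cycle has a special edge. This includes the programs so called in [3].
- The *affected* positions form the least set that contains the positions of $\Delta$-terms and the head positions of harmful variables. A variable is *harmful* if all its positive body positions are affected. The program is *weakly frontier-guarded* [2, 6] if, in each rule, one positive body atom contains all the harmful variables of the head. Linear and guarded programs are special cases.
- The program is *piece-wise linear* [4] if each rule has at most one positive body atom whose predicate is mutually recursive with the head predicate.

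**Proposition 3.2.** *Weakly acyclic, weakly frontier-guarded and piece-wise linear programs are narrow. So is every program in which each $\Delta$-term has at most one variable.*

**Termination.** The condition we need on the distributions is the following.

**Definition 3.3 (Moderate Laws).** A set $\Theta$ of laws is *moderate* if its spread is finite and, for every $j$, there are infinitely many $m$ with $g^j(m)\le2^m$. ∎

If $T$ is polynomially bounded, then so is each $g^j$, and $\Theta$ is moderate. On the other hand, the law $\mu(i)\propto 1/(i\log^a i)$ on $i\ge2$, with $a>1$, is not moderate. It has $T(m)\ge 2^{m^\gamma}$ for some $\gamma>0$ and all large $m$, and $g^{i+1}(m)\ge T(m^{2^i})$.

**Theorem 3.4.** *Let $\Pi$ be a narrow program that draws from $\Theta$ on a database $D$.*

1. *If $\Theta$ is moderate, then $\Pi$ terminates almost surely on $D$.*
2. *Suppose that $T(m)\le Km^c$ for all $m\ge 2$, where $K,c\ge1$ are integers. There is a constant $b$, depending only on $\Delta$, $\Pi$ and $c$, such that for all integers $s\ge1$,*
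$$\Pr\big(N_\omega>(|D|+K+s)^b\big)\le 2^{-s}.$$
*In particular, each moment of $N_\omega$ is polynomially bounded in $|D|+K$.*

The proof views a narrow program as a machine with a bounded number of registers. Call a call *admissible* if its law is in $\Theta$ and its signature is no longer than the longest signature in $\Pi$. Fix $d\ge 1$, depending only on $\Delta$ and $\Pi$, such that for $n\ge2$ there are at most $n^d$ admissible calls on any set of at most $n$ constants.

**Definition 3.5 (Runs).** A *$k$-run over* $A\subseteq\mathbf C$, in a world $\omega$, is a sequence $\emptyset=S_0,S_1,\dots,S_n$ of sets of at most $k$ constants in which each step satisfies one of the following:

- $S_{i+1}\subseteq S_i$;
- $S_{i+1}=S_i\cup\{\omega(c)\}$ for an admissible call $c$ on $A\cup S_i$.

The set $\mathrm{Cl}_k(A)$ consists of $A$ and all constants occurring in $k$-runs over $A$. For $U\supseteq A$, the set $\mathrm{Cl}^U_k(A)$ is defined in the same way from the runs whose sets lie in $U$. ∎

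**Lemma 3.6.** *For every narrow program $\Pi$ there is a $k$ such that, whenever $\Pi$ draws from $\Theta$ on $D$, almost surely $V_\omega\subseteq\mathrm{Cl}_k(\mathrm{dom}(\Pi,D))$.*

Two difficulties arise in bounding $\mathrm{Cl}_k(A)$. Under a heavy tail, the calls on the $n$ likeliest values typically produce many values outside that set. Moreover, a run can repeat a call, so a rare value can be reused at no further cost in probability.

The way past both is an induction on $k$. Consider a part of a run during which some register always holds a rare value. If the rare values met there are promoted to constants, that part becomes a $(k-1)$-run. By induction it can try only few calls, a number that does not depend on where we put the threshold of rarity. We can therefore choose the threshold afterwards, so that few rare values are ever found.

**Lemma 3.7.** *Suppose that the spread of $\Theta$ is finite. For every $k$ there is a $j$, depending only on $k$ and $d$, such that for all $m\ge2$ and all $A\subseteq U$ with $|A|\le m$ and $|U|\le 2^m$,*
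$$\Pr\big(|\mathrm{Cl}_k^U(A)|>g^j(m)\big)\le2^{-m}.$$

**Necessity of the Condition.** Moderation is also necessary, even for the simplest narrow programs.

**Theorem 3.8.** *Let $\Theta$ be finite and not moderate. There is a positive linear program that draws from $\Theta$ on every database $D$ and whose error probability tends to one as $|D|\to\infty$.*

**Full Signatures.** The program of Theorem 3.8 shares samples between different instances of a rule head. We say that a program has *full signatures* if every $\Delta$-term mentions all the variables of the head in which it occurs. This is, in effect, the convention of the preliminary version of [3]. Under it the tail condition disappears.

**Theorem 3.9.** *A narrow program with full signatures terminates almost surely on every database on which it draws from a finite set of laws.*

## 4 Arbitrary Programs

We now drop all restrictions on the rules, and we allow sampled values as parameters. A set of laws is *definable* if it consists of the ground instances of finitely many *templates* $\delta\langle\bar t\rangle$, where $\bar t$ has constants and variables. Finite sets are definable, and so is the set of all laws of $\Delta$.

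**Definition 4.1 (Confining Laws).** A set $\Theta$ of laws is *confining* if, for every non-empty finite $A\subseteq\mathbf C$ and every $k\ge 1$, there is a finite $B\supseteq A$ such that $\mu(\mathbf C\setminus B)\le|B|^{-k}$ for all $\mu\in\Theta$ whose parameters lie in $B$. ∎

**Theorem 4.2.** *Let $\Theta$ be a definable set of laws, not all of them point masses.*

1. *If $\Theta$ is confining, then every program terminates almost surely on every database on which it draws from $\Theta$.*
2. *Otherwise, almost-sure termination is $\Pi^0_2$-hard for positive programs that draw from $\Theta$ on one fixed database.*

*Item (1) holds for every confining set of laws. If the constants are effectively enumerated and the probabilities $\delta\langle\bar p\rangle(o)$ are uniformly computable, then almost-sure termination is in $\Pi^0_2$.*

For finite sets the condition can be read off the spread, and it has a quantitative counterpart.

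**Proposition 4.3.**

1. *A finite set of laws is confining if and only if $\liminf_m\log T(m)/\log m=0$.*
2. *For every program $\Pi$ there is an $r$ with the following property. If $\Pi$ draws from $\Theta$ on $D$ and $T(m)\le Km^{1/r}$ for all $m\ge 2$, then $\mathbb E[N_\omega]$ is polynomially bounded in $|D|+K$.*

A finite set that is not confining contains a law of infinite support. Hence Theorem 4.2 and Proposition 4.3 give the last row of the table in the Introduction.

**Example 4.4.** Every program that uses Bernoulli, geometric and Poisson distributions, with parameters taken from the program or the database, terminates almost surely on every database.

This changes when sampled values can be Poisson rates. A Poisson variable of rate $\max B\ge1$ exceeds $\max B$ with probability bounded below by an absolute constant. So the set of all Poisson laws is not confining, and Theorem 4.2(2) applies. The claims of Example 1.1 are verified in Appendix D. ∎

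## 5 Semantics and Inference

Following [1], one grounder is *as good as* another if, for each set $\mathcal I$ of instances, it gives at least as much probability to the finite outcomes whose set of stable models is $\mathcal I$. That paper identifies best grounders for positive and for stratified programs. Under almost-sure termination, no restriction on negation is needed.

**Corollary 5.1.** *If $\Pi$ terminates almost surely on $D$, then the simple grounder is as good as every grounder for $\Pi$ and $D$. Moreover, all grounders with error probability zero induce the same distribution on sets of stable models.*

In the next statement, drawing a sample and comparing two constants each count as one step.

**Corollary 5.2.** *Fix a program $\Pi$ and a class of databases on which the hypotheses of Theorem 3.4(2), with fixed $c$, or those of Proposition 4.3(2) hold, with $K$ polynomially bounded in $|D|$. Consider the probability that a stable model exists, or that a given fact holds in some stable model, or that it holds in all of them. Each can be approximated within additive error $\varepsilon$, with confidence $3/4$, in time polynomial in $|D|$ and $1/\varepsilon$ using an NP oracle. If $\Pi$ is stratified, the oracle is not needed.*

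## 6 Conclusions

Recursion through sampled values is far less likely to diverge than recursion through fresh nulls. For three classes of programs we have determined exactly which finite sets of distributions guarantee that the error event is null. For narrow programs with power-law tails, and for arbitrary programs with sufficiently light tails, the grounding has expected polynomial size.

The exponents in these bounds depend on the program and are large, and it would be useful to lower them. Our characterizations concern classes of programs, and an individual program may terminate without being narrow. We leave open whether narrowness is also necessary, on natural fragments such as rules without joins, for termination under every power law.

## A Related Work

- **Generative Datalog.** Bárány et al. [3] prove that weakly acyclic programs have only finite outcomes. Grohe et al. [10] extend this to continuous distributions and raise the question studied here. Grounders and their comparison are from [1]. Our results depend on discreteness, since samples from a continuous distribution almost surely never repeat.
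- **Existential rules.** The guardedness and linearity conditions of Section 3 are adapted from [2, 4, 6], where they do not imply termination. Deciding termination for guarded existential rules is studied in [5]. Fiuk [8] uses randomness to construct finite models of guarded sentences. There the random process is designed for the proof, whereas here it is prescribed by the program and has an infinite range.
- **Probabilistic programs.** Almost-sure termination of imperative probabilistic programs is $\Pi^0_2$-complete [11], and we borrow from that work the device of running a machine on a randomly chosen input. Our programs have no built-in arithmetic, order or inequality. The work in Theorem 4.2(2) lies in extracting these from the distributions.
- **Techniques.** The number of distinct values among independent discrete samples is the subject of the infinite urn scheme [12]. In our setting the values already seen determine which further samples are drawn. Runs are a form of the pebble game for register allocation [13], played with random operations.

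## B Section 2: Preliminaries

### Proof of Lemma 2.1

Let $\Sigma_\omega$ be the restriction of $\omega$ to its active calls, and let $\Sigma$ be any choice that $\omega$ extends. By induction on the grounding, every ordinary head produced from $\Sigma$ lies in $M_\omega$, and every head $\mathrm{Active}(c)$ has $c$ active. Hence $\Sigma_\omega$ is terminal.

If $\Sigma$ is terminal, then induction on derivations in $M_\omega$ shows that every fact of $M_\omega$ is produced and that $\Sigma$ is defined on every active call. Thus $\Sigma_\omega\subseteq\Sigma$. So $\Sigma_\omega$ is the unique minimal terminal choice that $\omega$ extends.

It follows that the probability of a finite outcome with choice $\Sigma$ equals $\Pr(\omega\text{ extends }\Sigma)=\Pr(\Sigma_\omega=\Sigma)$. The ground program for $\Sigma_\omega$ has every fact of $M_\omega$ as a head, and it mentions only constants of $V_\omega$. The remaining claims follow. ∎

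### Adaptive Inspection

We often inspect calls one at a time, choosing each on the basis of the values seen so far. Given these values, a call not yet inspected still has its own law. We use two standard consequences.

**(I1)** Suppose each newly inspected call is *bad* with conditional probability at most $\varepsilon$. Then the probability that at least $h$ of the first $M$ are bad is at most $\binom Mh\varepsilon^h\le(M\varepsilon)^h$.

**(I2)** Suppose each trial that is made succeeds with conditional probability at least $p$. Then the probability that exactly $M$ trials are made and at most $pM/2$ succeed is at most $\exp(-pM/8)$. This follows by coupling with a binomial variable and applying Chernoff's bound.

## C Section 3: Narrow Programs

### Proof of Proposition 3.2

*Weakly acyclic programs.* Take the singletons. Rank a position by the largest number of special edges on a path ending there. A variable that is itself a head term has a body position of at most the same rank. The variables of a $\Delta$-term have body positions of smaller rank.

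*Weakly frontier-guarded programs.* Give rank 0 to the unaffected singletons, and rank 1 to every projection consisting of affected positions. An unaffected head position holds a constant or a variable with an unaffected body position. For a projection of rank 1, cover its harmful variables by the affected positions of the guard, and its other variables by singletons of rank 0.

*Piece-wise linear programs.* Take all projections. Rank $R[I]$ by the place of the strongly connected component of $R$ in a topological order of the predicate dependency graph. Cover the variables using all positions of each positive body atom of non-zero arity.

*At most one variable per $\Delta$-term.* Take the singletons, all with rank 0. ∎

### Proof of Lemma 3.6

Put $A=\mathrm{dom}(\Pi,D)$, and consider a world in which all active calls are admissible. Let $w$ bound, over all rules, the number of variables plus the arity of the head. We prove the following by induction on the derivation of $R(\bar a)\in M_\omega$:

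> If $R[I]\in\mathcal P$ has rank $r$, then some $(r+1)w$-run over $A$ ends in a set $S$ such that $A\cup S$ contains the entries of $\bar a_I$.

For facts of $D$ take the trivial run. Otherwise, take the rule instance that derives the fact, and the projections given by Definition 3.1. Put the one of rank $r$ first, if there is one.

Perform the run for the first projection. Then discard everything except values of variables of the rule instance, so that at most $w$ values are held. Each further projection has a run of width at most $rw$. Perform these runs in turn while keeping the values held, and discard in the same way after each one. The width never exceeds $(r+1)w$.

Now every variable of $\bar t_I$ has its value in $A$ or among the values held. Add the values of the calls in $\bar t_I$, which needs width at most $w$. This completes the induction.

Since $\mathcal P$ contains all singletons, $k=(\max\ell+1)w$ proves the lemma. ∎

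### Proof of Lemma 3.7

All calls in this proof are admissible. We use three simple facts.

- $\mathrm{Cl}^U_k(X)$ is monotone in $X$.
- It can be computed by an exhaustive search of the sets reachable by runs, and this search inspects only calls on $\mathrm{Cl}^U_k(X)$.
- The function $g$ is increasing and satisfies $g(x)\ge\max\{x^2,T(x)\}$. Hence any fixed expression built from $m\ge2$ and positive integers by sums, products, $T$ and $g$ is at most $g^j(m)$, for a $j$ that depends only on the expression.

We argue by induction on $k$. Since $\mathrm{Cl}^U_0(A)=A$, the case $k=0$ holds with $j=0$. Let $k\ge1$, and let $j'$ work for $k-1$. Put

$$h=(2k+2)m,\qquad m'=2m(k+h+1),\qquad M=\big(g^{j'}(m')\big)^d.$$

Note that $U$ has at most $(2^m+1)^i\le2^{2mi}$ subsets of size at most $i$.

**Step 1: a uniform bound for $k-1$ registers.** Let $E$ be the event that $|\mathrm{Cl}^U_{k-1}(X)|\le g^{j'}(m')$ for every $X$ with $A\subseteq X\subseteq U$ and $|X\setminus A|\le k+h$. Each such $X$ has $|X|\le m'$, and $|U|\le2^{m'}$. By the induction hypothesis and a union bound,

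$$\Pr(\text{not }E)\le 2^{2m(k+h)}\,2^{-m'}=2^{-2m}.$$

On $E$, there are at most $M$ calls on each of these sets $\mathrm{Cl}^U_{k-1}(X)$.

**Step 2: collecting rare values.** Fix a set $B\supseteq A$ with $|B|\le m+T(2M)$ and $\mu(B)\ge1-1/(2M)$ for all $\mu\in\Theta$. For each $\sigma\subseteq B\cap U$ with $|\sigma|\le k$, consider the following procedure.

> Start with $X=A\cup\sigma$. Compute $\mathrm{Cl}^U_{k-1}(X)$ and inspect all calls on it. If one of them has a value in $U\setminus(B\cup X)$, add the first such value to $X$ and repeat. Otherwise *succeed*, with $X_\sigma=X$. As soon as $h$ values have been added, *fail*.

By monotonicity, every inspected call is a call on $\mathrm{Cl}^U_{k-1}(X)$ for the final $X$. So on $E$ the procedure inspects at most $M$ distinct calls. The added values are distinct and lie outside $B$.

Therefore, if $E$ holds and the procedure fails, then at least $h$ of the first $M$ distinct calls it inspects have values outside $B$. By (I1), which we apply without conditioning on $E$, the latter event has probability at most $2^{-h}$.

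There are at most $2^{2mk}$ sets $\sigma$. Hence all the procedures succeed, except with probability at most

$$2^{-2m}+2^{2mk-h}=2\cdot2^{-2m}\le 2^{-m}.$$

Assume from now on that they do. Then for every $\sigma$:

$$\text{every call on }\mathrm{Cl}^U_{k-1}(X_\sigma)\text{ with value in }U\text{ has its value in }B\cup X_\sigma.\tag{1}$$

**Step 3: saving a register.** Let $S_0,\dots,S_n$ be a $k$-run over $A$ inside $U$. Let $a$ be the last index with $S_a\subseteq B$, which exists because $S_0=\emptyset$. Put $\sigma=S_a$ and $X=X_\sigma$. We claim that for $a\le i\le n$:

- (i) $S_i\subseteq B\cup X$;
- (ii) $S_a\setminus X,\dots,S_i\setminus X$ is a $(k-1)$-run over $X$ inside $U$.

Both hold for $i=a$, since $S_a\subseteq X$. Suppose they hold for some $i<n$.

If $S_{i+1}\subseteq S_i$, both are preserved. Otherwise $S_{i+1}=S_i\cup\{\omega(c)\}$ for a call $c$ on $A\cup S_i$. By (ii),

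$$A\cup S_i\ \subseteq\ X\cup(S_i\setminus X)\ \subseteq\ \mathrm{Cl}^U_{k-1}(X).$$

So (1) gives $\omega(c)\in B\cup X$, which proves (i) for $i+1$.

By the choice of $a$, the set $S_{i+1}$ has an element outside $B$, and by (i) this element lies in $X$. Thus $|S_{i+1}\setminus X|\le k-1$. Moreover, $S_{i+1}\setminus X$ either equals $S_i\setminus X$ or extends it by the value of a call on $X\cup(S_i\setminus X)$. This proves (ii) for $i+1$.

Taking $i=n$ in (i), we obtain $\mathrm{Cl}^U_k(A)\subseteq B\cup\bigcup_\sigma X_\sigma$. Each $X_\sigma$ has fewer than $h$ elements outside $B$, so

$$|\mathrm{Cl}^U_k(A)|\le|B|+h\,(|B|+1)^k.$$

By the third fact above, this is at most $g^j(m)$ for a $j$ that depends only on $k$, $d$ and $j'$. ∎

### Proof of Theorem 3.4

Let $A=\mathrm{dom}(\Pi,D)$. Take $k$ from Lemma 3.6 and $j$ from Lemma 3.7. We first remove the restriction to $U$.

Let $m\ge\max\{2,|A|\}$ and $M=(g^j(m))^d$. We claim that for every integer $L\ge2$,

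$$m+T(L)\le2^m\quad\text{implies}\quad\Pr\big(|V_\omega|>g^j(m)\big)\le2^{-m}+M/L.\tag{2}$$

Choose $U\supseteq A$ with $|U|\le m+T(L)$ and $\mu(U)\ge1-1/L$ for all $\mu\in\Theta$. Compute $\mathrm{Cl}^U_k(A)$ and inspect all admissible calls on it. By Lemma 3.7 and (I1), both of the following hold except with probability at most $2^{-m}+M/L$:

- $|\mathrm{Cl}^U_k(A)|\le g^j(m)$, so at most $M$ calls are inspected;
- none of the first $M$ inspected calls has a value outside $U$.

In that case no $k$-run over $A$ can take a first step out of $U$. So $\mathrm{Cl}_k(A)=\mathrm{Cl}^U_k(A)$, and Lemma 3.6 gives (2).

*Item (1).* Take $L=mM$. There is a $j''$ such that $m+T(mM)\le g^{j''}(m)$ for all $m\ge2$. Since $\Theta$ is moderate, the premise of (2) holds for infinitely many $m$. For each of them,

$$\Pr(V_\omega\text{ is infinite})\le2^{-m}+1/m.$$

Hence this probability is zero.

*Item (2).* From $Kg(x)\le(Kx)^{c+2}$ we get $g^j(m)\le m^e$ for all $m\ge\max\{2,K\}$, where $e=2(c+2)^j$. Choose an integer $a\ge2c$ such that $(1+cde)\log x\le x/2-1$ for all $x\ge a$. Take

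$$m=a(|A|+K+s),\qquad L=2^{s+1}M.$$

Since $K\le m$ and $c(s+1)\le m/2$, we have

$$\log T(L)\le\log m+c(s+1)+cde\log m\le m-1.$$

So the premise of (2) holds, and

$$\Pr(|V_\omega|>m^e)\le2^{-m}+2^{-s-1}\le2^{-s}.$$

Finally, $|A|=O(|D|+1)$, and $N_\omega$ is polynomially bounded in $|V_\omega|$. Constant factors can be absorbed into $b$ because $|D|+K+s\ge2$. Summing the tail bound over $s$ bounds the moments. ∎

### Proof of Theorem 3.8

Fix $j\ge1$ such that $g^j(m)>2^m$ for all large $m$, and put $c=3^j$. We first observe that

$$T(n^c)>n\quad\text{for all large }n.\tag{3}$$

Indeed, if $T(n^c)\le n$, then induction gives $g^i(n)\le n^{3^i}$ for all $i\le j$. For large $n$ this contradicts $g^j(n)>2^n$.

For a signature $\bar q$, let $F(\bar q)=\{\omega(\mu[\bar q]):\mu\in\Theta\}$. Inspecting these calls is one *trial*. By the definition of $T$, for every set $Z$ determined by earlier trials and every new signature $\bar q$,

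$$|Z|<T(y)\quad\text{implies that } F(\bar q)\not\subseteq Z\text{ with conditional probability more than }1/y.\tag{4}$$

**The construction.** For each constant $x$ we define sets of tuples $Y_i(x)$ and sets of constants $Z_i(x)$:

- $Y_0(x)$ contains only the empty tuple;
- $Z_i(x)$ is the least set that contains $0$ and includes $F(i,x,z,\bar y)$ for all $z\in Z_i(x)$ and $\bar y\in Y_i(x)^2$;
- $Y_{i+1}(x)=Y_i(x)^2\times Z_i(x)$.

Let $J=2j+1$. Given a finite set $A$, let $X$ be the least superset of $A$ that includes $Z_J(x)$ for every $x\in X$. The idea is that a few constants $x$ have a somewhat large $Z_0(x)$ by chance, and the later levels amplify this enormously.

**Amplification.** Fix $x$ and a large $m$. Start from $z_1=0$, and try to pick $z_{i+1}\in F(0,x,z_i)\setminus\{z_1,\dots,z_i\}$. Each attempt uses a new signature. By (3) and (4), each of the first $m-1$ attempts succeeds with conditional probability at least $m^{-c}$. Therefore

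$$\Pr(|Y_1(x)|\ge m)\ge m^{-cm}.$$

Put $y_1=m$ and $y_{i+1}=g(y_i)$. For $i\ge1$, condition on the calls that determine $Y_i(x)$, and suppose that $|Y_i(x)|\ge y_i$. Fix $y_i$ of its elements. Build a subset of $Z_i(x)$ using only the $y_i^2$ pairs of these elements, one trial at a time, and stop if its size reaches $T(y_i)$. By (4), each trial enlarges the set with conditional probability at least $1/y_i$.

If the process ends with $t<T(y_i)$ elements, then it has made $ty_i^2$ trials with fewer than $t$ successes. By (I2), the conditional probability that $|Z_i(x)|<T(y_i)$ is at most

$$\sum_{t\ge1}\exp(-ty_i/8)\le2\exp(-m/8).$$

If instead $|Z_i(x)|\ge T(y_i)$, then $|Y_{i+1}(x)|\ge y_i^2\,T(y_i)=y_{i+1}$. Combining the levels $1,\dots,J$ gives

$$\Pr\big(|Z_J(x)|\ge T(y_J)\big)\ge m^{-cm}\big(1-2J\exp(-m/8)\big).$$

We have $y_J=g^{2j}(m)\ge2^{2^m}$. Given a large $n$, take $m=\lceil\log\log n^c\rceil$. Then $T(y_J)\ge T(n^c)>n$ by (3), and $m\log m=o(\log n)$. Hence

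$$\Pr(|Z_J(x)|>n)\ge n^{-1/2}\quad\text{for all large }n\text{, uniformly in }x.\tag{5}$$

**Divergence.** For different $x$, the sets $Z_J(x)$ depend on disjoint sets of calls. Explore $X$ one element at a time. If $|X|=n$, then each of the first $n$ elements explored has $|Z_J(x)|\le n$. By (5), this has probability at most $\exp(-\sqrt n)$ for large $n$. So for large $A$,

$$\Pr(X\text{ is finite})\le\sum_{n\ge|A|}\exp(-\sqrt n),$$

which tends to zero as $|A|\to\infty$.

**The program.** A *module* for a family $W(x)$ of sets of tuples is a set of positive linear rules with two distinguished predicates, In and Out, where In occurs in no head. From any set of In-facts, it must derive $\mathrm{Out}(x,\bar u,\bar w)$ exactly when $\mathrm{In}(x,\bar u)$ holds and $\bar w\in W(x)$. We build modules for every length of the context $\bar u$, always using fresh predicates.

For $Y_0$ use the rule $\mathrm{In}(x,\bar u)\to\mathrm{Out}(x,\bar u)$. For a product $W\times W'$, copy the output of a module for $W$ to the input of a module for $W'$ with context $(\bar u,\bar w)$. Given a module $(\mathrm{In}',\mathrm{Out}')$ for $Y_i^2$, we obtain one for $Z_i$ by adding

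$$
\begin{aligned}
\mathrm{In}(x,\bar u)&\to\mathrm{Out}(x,\bar u,0)\\
\mathrm{Out}(x,\bar u,z)&\to\mathrm{In}'(x,\bar u,z)\\
\mathrm{Out}'(x,\bar u,z,\bar y)&\to\mathrm{Out}(x,\bar u,\mu[i,x,z,\bar y])\qquad\text{for each }\mu\in\Theta.
\end{aligned}
$$

Finally, take a module for $Z_J$ with empty context, and add the rules $\mathrm{Start}(x)\to\mathrm{In}(x)$ and $\mathrm{Out}(x,z)\to\mathrm{In}(z)$. The only extensional predicate is Start. On the database $\{\mathrm{Start}(a):a\in A\}$, the predicate In holds exactly on $X$. ∎

### Proof of Theorem 3.9

Let $\Theta$ be the finite set of laws, and let $k$ be the largest arity in $\Pi$. For a finite set $A$ we define a random directed graph $\Gamma_A$.

- Its nodes are the sets $\sigma\subseteq\mathbf C\setminus A$ with $|\sigma|\le k$.
- A node $\sigma$ *owns* the admissible calls whose set of arguments outside $A$ is exactly $\sigma$.
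- There is an edge $\sigma\to\sigma'$ if every element of $\sigma'\setminus\sigma$ is the value of a call owned by $\sigma$.

**Lemma C.1.** *Almost surely, only finitely many nodes of $\Gamma_A$ are reachable from $\emptyset$.*

*Proof.* For some constant $e\ge1$, each node owns at most $e$ calls, and so has out-degree at most $b=2^{k+e}$. By a *sequence* we mean a non-empty finite sequence of distinct nodes. Its *weight* is the product, over consecutive pairs, of the probability that the pair is an edge. Distinct nodes own disjoint sets of calls, so the weight is the probability that the sequence is a path.

For nodes $\tau\subseteq\sigma$, consider the total weight of the sequences that start at $\sigma$ and all of whose nodes contain $\tau$. Let $W_j$ be the supremum of this total over all such pairs with $|\tau|=j$. Then $W_k=1$. We show that $W_{j+1}<\infty$ implies $W_j<\infty$. This suffices, because $W_0$ bounds the expected number of nodes reachable from $\emptyset$.

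Fix $\tau$ of size $j$, and consider only sequences whose nodes contain $\tau$. Call $\sigma_0,\dots,\sigma_n$ *short* if $n\le1$ or $\sigma_0\cap\dots\cap\sigma_{n-1}\ne\tau$. In the second case, all nodes but the last contain $\tau\cup\{x\}$ for some $x\in\sigma_0\setminus\tau$. So the short sequences starting at any given node have total weight at most

$$H=1+b+kbW_{j+1}.$$

Note also that contiguous parts of short sequences are short.

Choose a finite set $B$ with $\mu(B)\ge1-1/(2ebH^2)$ for all $\mu\in\Theta$. A step from $\sigma$ to $\sigma'$ is *rare* if $\sigma'\setminus\sigma\not\subseteq B$. A rare edge from $\sigma$ requires one of the calls owned by $\sigma$ to have a value outside $B$. So the rare steps from a given node have total weight at most $1/(2H^2)$. Splitting at a rare step, we see that the short sequences from a given node that contain a rare step have total weight at most $H\cdot\frac1{2H^2}\cdot H=\frac12$.

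Now cut an arbitrary sequence into *blocks*. The first block ends at the least $n\ge1$ with $\sigma_0\cap\dots\cap\sigma_n=\tau$. The next block starts at $\sigma_n$, and so on. Every block is short, and so is the remainder.

Each element outside $\tau$ of the last node of a block is missing from an earlier node of that block, and is therefore introduced by one of its steps. So a block without a rare step ends in a node contained in $\tau\cup B$. Since the nodes of a sequence are distinct, there are at most $2^{|B|}$ such blocks.

Before each of these blocks, and before the remainder, comes a possibly empty series of blocks with rare steps. The series starting at a given node have total weight at most $\sum_{n\ge0}2^{-n}=2$. Hence

$$W_j\le\sum_{i=0}^{2^{|B|}}(2H)^{i+1}<\infty.\qquad∎$$

There are only countably many finite sets $A$. So almost surely the conclusion of Lemma C.1 holds for all of them, and all active calls are admissible. Fix such a world. We show by induction on $r$ that the projections of rank at most $r$ of facts of $M_\omega$ contain finitely many constants.

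Let $A\supseteq\mathrm{dom}(\Pi,D)$ be a finite set containing the constants of all projections of rank below $r$. We claim that for $R(\bar a)\in M_\omega$ and $R[I]$ of rank $r$, the entries of $\bar a_I$ outside $A$ form a node reachable from $\emptyset$ in $\Gamma_A$. We use induction on the derivation. For facts of $D$ the node is $\emptyset$.

Otherwise, let $R(\bar t)$ be the head of the rule used, and let $\sigma$ be the set of values outside $A$ of the variables of $\bar t_I$. By narrowness, $\sigma$ is empty or is contained in the node of one body projection of rank $r$. So $\sigma$ is reachable.

Because signatures are full, every $\Delta$-term in $\bar t_I$ has exactly the variables of $\bar t_I$. Its call is therefore owned by $\sigma$, and there is an edge from $\sigma$ to the node of $\bar a_I$. This proves the claim, and with it the induction step on $r$.

Since $\mathcal P$ contains all singletons, $V_\omega$ is finite. ∎

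## D Section 4: Arbitrary Programs

### Proof of Theorem 4.2

*Item (1).* Let $n\ge2$, and let $A\supseteq\mathrm{dom}(\Pi,D)$ be finite with at least $n$ elements. Take $B$ from Definition 4.1 with $k=d+1$. The probability that some admissible call on $B$ has a value outside $B$ is at most $|B|^d|B|^{-d-1}\le1/n$. If there is no such call, then almost surely $V_\omega\subseteq B$. Let $n\to\infty$.

*Item (2).* Fix $A$ and $k$ such that, for every finite $B\supseteq A$, some $\mu\in\Theta$ with parameters in $B$ has $\mu(\mathbf C\setminus B)>|B|^{-k}$. Let $\theta_1(\bar p),\dots,\theta_f(\bar p)$ be templates defining $\Theta$, over a common tuple of variables $\bar p$. Choose $\nu\in\Theta$ and constants $a\ne b$ with $\beta=\nu(a)\nu(b)>0$. Choose $n_0\ge|A|$ with

$$\sum_{n\ge n_0}\big(\exp(-n)+n(1-\beta)^n\big)\le\tfrac12.$$

The database lists distinct constants $c_1,\dots,c_{n_0}$, including all of $A$, by means of a successor relation with marked endpoints.

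**A random chain.** We first describe how a world extends this list. Suppose that $c_1,\dots,c_n$ are defined and distinct, with $n\ge n_0$, and let $B_n=\{c_1,\dots,c_n\}$. The *candidates* of step $n$ are the calls

$$\theta_i(\bar p)[0,c_n,\bar q]\qquad(1\le i\le f,\ \ \bar p\text{ over }B_n,\ \ \bar q\in B_n^{k+1}),$$

listed lexicographically by $(i,\bar p,\bar q)$. Let $v$ be the first value of a candidate that lies outside $B_n$. Step $n$ *succeeds* if $v$ exists and, for each $y\in B_n$, there is a $z\in B_n$ with

$$\omega(\nu[1,c_n,v,z])=a\quad\text{and}\quad\omega(\nu[1,c_n,y,z])=b.$$

In that case we set $c_{n+1}=v$. Otherwise the chain ends. The purpose of the test is to certify $v\ne y$ without using negation.

No call of step $n$ is used in an earlier step. For some law among the candidates, there are $n^{k+1}$ independent calls, each of which leaves $B_n$ with probability more than $n^{-k}$. So step $n$ fails with conditional probability at most $\exp(-n)+n(1-\beta)^n$. The chain is therefore infinite with probability at least $1/2$.

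**The reduction.** It is $\Pi^0_2$-complete to decide whether a deterministic Turing machine $\mathcal M$ halts on all inputs $1^i$ with $i\ge1$. Call $\omega(\nu[2,c_i])$ the $i$-th *coin*. Given the chain, the coins are independent with law $\nu$. Step $n\ge n_0$ is *enabled* if one of the following holds:

- the first $n$ coins all equal $b$;
- for some $i\le n$, the coins begin with $b^{i-1}a$, and $\mathcal M$ does not halt on $1^i$ within $n-1$ steps.

We construct a positive program that follows the chain for as long as its steps are enabled. The predicate Succ is initialized from the database, and Le is its reflexive and transitive closure on the chain. For $x=c_n$, the condition $\mathrm{Le}(\cdot,x)$ defines $B_n$, and we have its successor relation and both endpoints.

On such a structure, positive Datalog defines the lexicographic successor on tuples. By recursion along it, Datalog expresses that a predicate holds at all tuples before a given one, or at all tuples. It can also compute the table of $n-1$ steps of $\mathcal M$, with times and tape cells indexed by $B_n$. These constructions are standard [7], and we carry $x$ along as an additional argument.

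Together with the rule $\mathrm{Le}(x,x)\to\mathrm{Coin}(x,\nu[2,x])$, they define a predicate Enabled that holds of $c_n$ exactly when $n\ge n_0$ and step $n$ is enabled. Write $\bar u=(\bar p,\bar q)$, and let $\mathrm{Le}(\bar u,x)$ abbreviate the conjunction over the entries of $\bar u$. The remaining rules are

$$
\begin{aligned}
\mathrm{Enabled}(x),\ \mathrm{Le}(\bar u,x)&\to\mathrm{Cand}_i(x,\bar u,\theta_i(\bar p)[0,x,\bar q])\\
\mathrm{Cand}_i(x,\bar u,v),\ \mathrm{Le}(v,x)&\to\mathrm{Old}_i(x,\bar u)\\
\mathrm{Cand}_i(x,\bar u,v),\ \mathrm{EarlierOld}_i(x,\bar u)&\to\mathrm{Pick}(x,v)\\
\mathrm{Pick}(x,v),\ \mathrm{Le}(z,x)&\to\mathrm{Bit}(x,v,z,\nu[1,x,v,z])\\
\mathrm{Enabled}(x),\ \mathrm{Le}(y,x),\ \mathrm{Le}(z,x)&\to\mathrm{Bit}(x,y,z,\nu[1,x,y,z])\\
\mathrm{Bit}(x,v,z,a),\ \mathrm{Bit}(x,y,z,b)&\to\mathrm{Diff}(x,v,y)\\
\mathrm{Pick}(x,v),\ \mathrm{AllDiff}(x,v)&\to\mathrm{Succ}(x,v).
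\end{aligned}
$$

Here $\mathrm{EarlierOld}_i(x,\bar u)$ says that Old holds for all candidates before $(i,\bar u)$. Likewise, $\mathrm{AllDiff}(x,v)$ says that $\mathrm{Diff}(x,v,y)$ holds for all $y$ up to $x$. Both are defined by recursion along the order.

Suppose that Succ currently describes an initial part of the chain, and that step $n$ is enabled. Then $\mathrm{Pick}(c_n,\cdot)$ holds of the first new candidate value, if there is one, and otherwise only of elements of $B_n$. Elements of $B_n$ never satisfy AllDiff, since $\mathrm{Diff}(x,v,v)$ cannot be derived. By induction, Succ describes the chain exactly up to the first step that fails or is not enabled. If Succ is finite, only finitely many calls are active. So $V_\omega$ is infinite if and only if the chain is infinite and all its steps are enabled.

If $\mathcal M$ halts on all inputs, this event requires every coin of an infinite chain to equal $b$, which has probability zero. If $\mathcal M$ does not halt on some $1^i$, the event has probability at least $\frac12\nu(b)^{i-1}\nu(a)>0$. The program is computable from $\mathcal M$, so hardness follows.

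*Membership.* Under the computability assumption, we can enumerate the finite choices on which the simple grounder stops and produces Active atoms for exactly the calls of the choice. Summing their probabilities gives a computable non-decreasing sequence of rationals that converges to the termination probability. The limit is one if and only if, for every $n$, some term exceeds $1-1/n$. This is a $\Pi^0_2$ condition. ∎

### Proof of Proposition 4.3

*Item (1).* Suppose the limit inferior is zero. Given $A$ and $k$, choose $m$ with $|A|+T(m)\le m^{1/k}$. Let $B$ be the union of $A$ and a set witnessing $T(m)$. Every law leaves $B$ with probability at most $1/m\le|B|^{-k}$.

Conversely, apply Definition 4.1 to arbitrarily large sets $A$ containing all the parameters of $\Theta$. For each $k$ we obtain arbitrarily large $n=|B|$ with $T(n^k)\le n$. So the limit inferior is at most $1/k$.

*Item (2).* Choose $e\ge1$ with $N_\omega=O(|V_\omega|^e+1)$, and let $r=d+e+1$. Put $n=|\mathrm{dom}(\Pi,D)|+\lceil K\rceil$.

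For each integer $t\ge2$ we have $T(t^r)\le Kt$. So there is a set $B\supseteq\mathrm{dom}(\Pi,D)$ of size at most $nt$ that each law of $\Theta$ leaves with probability at most $t^{-r}$. A union bound over the admissible calls on $B$ gives

$$\Pr(|V_\omega|>nt)\le(nt)^d\,t^{-r}=n^d\,t^{-e-1}.$$

Therefore

$$\mathbb E|V_\omega|^e\le(2n)^e+\sum_{t\ge2}n^e\big((t+1)^e-t^e\big)\,n^d\,t^{-e-1}=O(n^{d+e}).\qquad∎$$

### Verification of Example 1.1

The first four rules form a narrow program, since they are weakly frontier-guarded. The law $\mu(i)\propto i^{-3/2}$ has $T(m)=O(m^2)$, so Theorem 3.4 applies. If $\mu$ is geometric, Theorem 4.2(1) and Proposition 4.3 apply to all five rules.

Now take $\mu(i)\propto i^{-3/2}$, and close the set of strains seeded at one router under recombination. For some $\gamma>0$, a sample avoids any given set of at most $n$ values with probability at least $\gamma n^{-1/2}$. If the closure has exactly $n$ elements, then $n^2$ calls were inspected and fewer than $n$ gave a new value. By (I2), this has probability at most $\exp(-\gamma n^{3/2}/8)$ for large $n$. Summing over $n$ shows that the termination probability tends to zero as the number of seeded strains grows. ∎

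## E Section 5: Semantics and Inference

### Proof of Corollary 5.1

Let $\mathrm{sms}(\omega)$ be the set of stable models of the entire translated program together with $D$ and $\omega$. By hypothesis, almost every world extends the choice of a finite outcome of the simple grounder. Hence $\mathrm{sms}(\omega)$ agrees almost everywhere with a discrete random variable.

Let $G$ be any grounder, and suppose that one world extends two minimal terminal choices $\Sigma$ and $\Sigma'$. By monotonicity, every Active head of $G(\Sigma\cap\Sigma')$ is a head of both $G(\Sigma)$ and $G(\Sigma')$. So $\Sigma\cap\Sigma'$ is terminal, and $\Sigma=\Sigma'$.

Distinct outcomes of $G$ therefore correspond to disjoint sets of worlds. It follows that $G$ gives the finite outcomes with stable models $\mathcal I$ probability at most $\Pr(\mathrm{sms}(\omega)=\mathcal I)$. If $G$ has error probability zero, both sides sum to one over $\mathcal I$, and so equality holds for every $\mathcal I$. Both claims follow. ∎

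### Proof of Corollary 5.2

There is a polynomial $p$ with $\mathbb E[N_\omega]\le p(|D|)$. Run the simple grounder, sampling each call when it first becomes active. Abort if more than $2p(|D|)/\varepsilon$ rules are produced. This takes polynomial time and, by Markov's inequality, aborts with probability at most $\varepsilon/2$.

For a finite ground program, each of the three questions is in NP or coNP [7]. If $\Pi$ is stratified, then eliminating the auxiliary Active and Result atoms leaves a stratified ground program, whose unique stable model can be computed in polynomial time.

Repeat the experiment $O(\varepsilon^{-2})$ times, counting aborted runs as negative. By Hoeffding's inequality, the fraction of positive runs is within $\varepsilon$ of the required probability with confidence $3/4$. ∎
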